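\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathbb A}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Posted Subsidies and the Inverse Problem of\\ Optimal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse of the finite horizon $m$-modes switching problem. A regulator wants the shares of a large fleet of plants in the $m$ modes to follow a prescribed path, possibly random. It can only post one grant per mode, based on public information. We assume that profits are square integrable, that physical switching costs are continuous, bounded and bounded away from zero, that private information does not forecast public information, and that plants may randomize. We prove that a path whose shares stay above a positive constant can be implemented if and only if its total variation is square integrable. The implementation is exact and efficient, and the grants satisfy an explicit bound. Even for a smooth path, the net switching costs may have to be negative and to lack a left limit. With two modes, public costs and a bounded difference of profit rates, the shares may vanish; with five modes this fails. Under suitable heterogeneity of the plants, all optimal strategies produce the same shares before the terminal date. For diffusions with $C^1$ data, deterministic costs and no public noise, the total payment to each plant is unique up to a function of its initial data.
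\end{abstract}

\noindent\textbf{Keywords.} Real options, Switching, Signed switching costs, Inverse problem, Subsidies, Common noise, Dual attainment, Randomized stopping times

\section{Introduction}

This paper is about the choice of the switching costs in an optimal switching problem. El Asri and Fakhouri \cite{EF} allowed these costs to be negative, in order to model the grants paid to a power plant which moves to a cleaner mode of production. They take the grants as given and value the plant. We ask what the authority paying the grants can achieve with them.

Consider a large fleet of plants with modes $i\in\I=\{1,\dots,m\}$. Each manager observes public information, such as demand and weather, and private information, such as her own fuel price. A change from mode $i$ to mode $j$ has a physical cost $c_{ij}(t)>0$. The regulator wants a share $p^i_t$ of the fleet to be in mode $i$ at every date $t$. It sees only the public information and gives no orders. It posts grants $\lambda^1_t,\dots,\lambda^m_t$, and a plant which switches receives the current grant of its new mode and pays that of its old one. Each manager then solves a switching problem with the signed costs
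\begin{equation}\label{net}
g_{ij}(t)=c_{ij}(t)+\lambda^i_t-\lambda^j_t .
\end{equation}
She may wait for a better grant, or switch back and forth only to collect grants. The regulator has two questions:

$(i)$ which paths $p$ result from optimal behaviour under some $\lambda$?

$(ii)$ to what extent are that behaviour and the payments determined?

The direct problem is well understood for nonnegative costs, by Snell envelopes \cite{DHP} and by viscosity solutions \cite{EH,HM}. Signed continuous costs are treated in \cite{EF} under a bound on the number of negative costs. Lundstr\"om, Nystr\"om and Olofsson \cite{LNO} replace that bound by smoothness and a triangle inequality, and Martyr \cite{Ma} by a martingale hypothesis. For c\`adl\`ag costs see also \cite{HJO}.

The closest results on the inverse problem concern a single irreversible decision. Kruse and Strack \cite{KS1,KS2} characterize the stopping rules which a time-dependent transfer can induce, for a one-dimensional state and under a single crossing condition. Stopping times with a prescribed law are the subject of the inverse first passage problem \cite{An,EJ} and of distribution-constrained optimal stopping \cite{BM,BEES}. In mean field planning \cite{RTTY,AV} the initial and terminal laws are prescribed. In the price formation models of \cite{GS,FT} a market clears at all dates, but agents trade at a finite rate with convex costs. Entry and exit of power plants is studied in \cite{ADT}, and the choice of renewable subsidies in \cite{ABBC,St}. To our knowledge, question $(i)$ has not been answered for repeated switching in continuous time.

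Our main result, Theorem \ref{main}, answers it for any number of modes, with public noise and path-dependent profits. Under the assumptions [H1]--[H3] of Section 2, and with randomized strategies allowed, \emph{a path whose shares are at least $\delta>0$ can be implemented if and only if its total variation $\Var p$ is square integrable}. The plants then earn, before grants, as much as under a planner who knows their private information and must meet the same path. If $\Gamma$ bounds the physical costs and $\Psi$ is the oscillation of a plant's total profit over all plans, the grants can be chosen so that
\[
|\lambda^i_t-\lambda^j_t|\le \Gamma+\delta^{-1}E[\Psi+\Gamma\Var p\mid\G_t],
\]
where $\G_t$ is the public information. When the physical costs are public, the term $\Gamma\Var p$ can be deleted, so the bound does not depend on how much the path oscillates. If $-\lambda^i$ is read as the price of a licence to run in mode $i$, this is an existence theorem for competitive equilibrium with switching costs and aggregate risk.

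With two modes, public costs and a bounded difference of profit rates, no lower bound on the shares is needed. The same method gives a posted price for every law of a randomized stopping time, in any dimension, when the running reward is bounded (Corollary \ref{stop}). Two examples show the limits of the theorem. For five modes the lower bound on the shares cannot be dropped. Also, a $C^\infty$ path can force the costs (\ref{net}) to be negative at infinitely many dates and to have no left limit at some date. The results on the direct problem quoted above therefore do not apply, and we construct the optimal strategy together with the grants.

On question $(ii)$, we show that all optimal strategies give the same shares on $[0,T)$ when the plants have suitable atomless private types. For diffusions with $C^1$ data, deterministic costs and no public noise, we show that the total payment to a plant is determined by $p$, up to a function of its initial data. We do not claim that $\lambda$ itself is unique.

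The grants are multipliers for a continuum of random constraints. We estimate the cost of correcting a strategy which misses the constraints, and then apply the Hahn--Banach theorem. This is how Brenier \cite{Br} constructed the pressure of an incompressible fluid. Here the correction has to be nonanticipative, with a cost which is uniform in the time step. Moreover, a multiplier defined almost everywhere is not enough, since a manager can put her switches on any null set of dates.

Section 2 gives the model and the assumptions. Section 3 contains a Verification Theorem and an approximating scheme in discrete time. In Section 4 we prove existence and give the examples. Section 5 deals with uniqueness.

\section{Formulation of the problem and assumptions}

\subsection{Setting of the problem}

Fix $T>0$ and a probability space $(\Omega,\F,\PP)$ with two filtrations $\mathbf G=(\G_t)_{t\le T}$ and $\mathbf F=(\F_t)_{t\le T}$ satisfying the usual conditions, with $\G_t\subset\F_t$. They are the public information and the information of a typical plant. The initial mode $\iota$ is $\F_0$-measurable.

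A \emph{plan} is a finite sequence $\alpha=(\xi_0,(\tau_l,\xi_l)_{1\le l\le N})$, where $N\ge0$, $0\le\tau_1\le\dots\le\tau_N\le T$, $\xi_l\in\I$ and $\xi_l\ne\xi_{l-1}$. The set $\A$ of plans is the disjoint union of compact simplices, one for each sequence of modes. It is locally compact, and the sets $\{N\le r\}$ are compact and open. Let $u_t$ be the mode after all switches made at dates $\le t$, let $u_{0-}=\xi_0$, and let $\alpha|_t$ be the plan consisting of these switches.

\begin{defn}
A \emph{strategy} is a probability kernel $Q(\omega,d\alpha)$ such that $\xi_0=\iota$, $E^Q[N]<\infty$, and the law of $\alpha|_t$ under $Q(\omega,\cdot)$ is $\F_t$-measurable for every $t$. Here $\PP^Q$ and $E^Q$ refer to the measure $\PP(d\omega)Q(\omega,d\alpha)$. A strategy is \emph{admissible} if $E^Q[N\mid\G_T]\in L^2$. The set of admissible strategies is denoted by $\D$.
\end{defn}

The usual strategies, made of stopping times, are the Dirac kernels. A rule which builds the plan from the past of other strategies, the available information and independent lotteries has the required measurability. Strategies form a convex set.

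Let $\Pi(\omega,\alpha)$ be the total operating profit. The expected profit before grants is
\[
J_0(Q)=E^Q\Big[\Pi(\alpha)-\sum_{l\le N}c_{\xi_{l-1}\xi_l}(\tau_l)\Big].
\]
A \emph{subsidy} is a $\mathbf G$-progressively measurable $\R^m$-valued process $\lambda$ whose supremum is bounded by a square integrable $\G_T$-measurable variable. The total payment and the expected profit after grants are
\[
R^\lambda(\alpha)=\sum_{l\le N}\big(\lambda^{\xi_l}_{\tau_l}-\lambda^{\xi_{l-1}}_{\tau_l}\big),\qquad J_\lambda(Q)=J_0(Q)+E^Q[R^\lambda].
\]
A \emph{best response} to $\lambda$ is a maximizer of $J_\lambda$ over $\D$.

The \emph{mix} of a strategy is the c\`adl\`ag version of
\[
p^{Q,i}_t=\PP^Q[u_t=i\mid\G_T],\qquad i\in\I .
\]
It gives the shares of the modes in a large fleet of plants which are independent and identically distributed given $\G_T$. By [H1] below, it is the optional projection on $\mathbf G$ of the bounded c\`adl\`ag process $Q(u_t=i)$, so this version exists and is $\mathbf G$-adapted.

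A \emph{target} is a $\mathbf G$-adapted c\`adl\`ag process $p$ with values in the probability vectors on $\I$. For targets and mixes we put $p^i_{0-}=\PP[\iota=i\mid\G_T]$. For $z\in\R^m$ with $\sum_iz^i=0$ we use the norm $|z|=\sum_i(z^i)^+$. We write $\Var p$ for the total variation of $p$ in this norm, including the jump from $p_{0-}$ to $p_0$.

\begin{defn}
A subsidy $\lambda$ \emph{implements} the target $p$ if some best response to $\lambda$ has mix $p$. A strategy is \emph{efficient} for $p$ if it maximizes $J_0$ among the admissible strategies with mix $p$.
\end{defn}

\subsection{Assumptions}

The following three assumptions are in force throughout.

\medskip\noindent\textbf{[H1]} For every $t$ and every bounded $\F_t$-measurable $Y$, we have $E[Y\mid\G_T]=E[Y\mid\G_t]$.

\medskip\noindent\textbf{[H2]} $\Pi$ is $\F_T$-measurable in $\omega$ and continuous in $\alpha$, and $\sup_\alpha|\Pi|\in L^2$. We put $\Psi=\sup_\alpha\Pi-\inf_\alpha\Pi$.

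\medskip\noindent\textbf{[H3]} The $c_{ij}$, $i\ne j$, are continuous and $\mathbf F$-adapted, and $\gamma\le c_{ij}\le\Gamma$ for constants $0<\gamma\le\Gamma$.

\medskip
Assumption [H1] holds if $\mathbf G$ is trivial, or if $\mathbf F$ is generated by $\mathbf G$ and an independent private noise. The costs are called \emph{public} if they are $\mathbf G$-adapted. The profit is called \emph{additive} if
\[
\Pi(\alpha)=\int_0^T\psi_{u_t}(t)\,dt
\]
with $\mathbf F$-progressive rates $\psi_i$. The rates $\psi_i(t,X_t)$ of \cite{EF}, where $X$ is a diffusion with Lipschitz coefficients and the $\psi_i$ have polynomial growth, satisfy [H2]. The net costs (\ref{net}) have the same sums along loops as the $c_{ij}$, so they satisfy the no free loop condition of \cite{EF}.

For existence we need $\Var p\in L^2$ and \emph{one} of the next two assumptions. Each of them defines a c\`adl\`ag square integrable $\mathbf G$-martingale $L\ge\Gamma$.

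\medskip\noindent\textbf{[H4]} The variable $\delta=\inf_{0\le t\le T}\min_ip^i_t$ is a.s.\ positive and $\Xi/\delta\in L^2$, where $\Xi=\Psi$ if the costs are public and $\Xi=\Psi+\Gamma\Var p$ otherwise. We put $L_t=\Gamma+E[\Xi/\delta\mid\G_t]$.

\medskip\noindent\textbf{[H5]} $m=2$, the costs are public, and the profit is additive with $|\psi_2-\psi_1|\le M$ for a constant $M$. We put $L_t=\Gamma+MT$.

\medskip
Note that [H4] does not restrict $p_{0-}$, so all plants may start in the same mode.

\section{The Verification Theorem and the approximating scheme}

\subsection{The Verification Theorem}

\begin{thm}[Verification Theorem]\label{verif}
Assume [H1]--[H3].
\begin{itemize}
\item[(i)] For every $Q\in\D$ we have $\Var p^Q\in L^2$, and for every subsidy $\lambda$,
\begin{equation}\label{budget}
E^Q[R^\lambda]=E\int_{[0,T]}\lambda_t\cdot dp^Q_t .
\end{equation}
\item[(ii)] If $\lambda$ implements $p$, then the best responses to $\lambda$ with mix $p$ are exactly the efficient strategies for $p$.
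\end{itemize}
\end{thm}

\begin{proof}
We have $|p^Q_t-p^Q_s|\le\PP^Q[u_t\ne u_s\mid\G_T]$. Summing over dyadic partitions gives $\Var p^Q\le E^Q[N\mid\G_T]$.

Let $e_i$ be the $i$-th unit vector and $H\in\G_T$. For $\lambda=\one_H\one_{[0,t]}e_i$, both sides of (\ref{budget}) equal $E[\one_H(p^{Q,i}_t-p^i_{0-})]$. The monotone class theorem extends (\ref{budget}) to bounded $\mathcal B([0,T])\otimes\G_T$-measurable processes, and dominated convergence extends it to subsidies.

By (\ref{budget}), $J_\lambda-J_0$ is constant on the admissible strategies with mix $p$. One of these maximizes $J_\lambda$ over $\D$, and (ii) follows.
\end{proof}

\subsection{The approximating scheme}

We start with a compactness lemma of the type proved for stopping times by Baxter and Chacon \cite{BC}.

\begin{lem}\label{compact}
Let $Q_n$ be strategies with $\sup_nE^{Q_n}[N]<\infty$. There are a strategy $Q$ and convex combinations $\tilde Q_n$ of $Q_n,Q_{n+1},\dots$ such that $\tilde Q_n(\omega,\cdot)\to Q(\omega,\cdot)$ weakly, a.s. Moreover
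\[
J_0(Q)\ge\liminf_nJ_0(Q_n),\qquad \big\|E^Q[N\mid\G_T]\big\|_2\le\sup_n\big\|E^{Q_n}[N\mid\G_T]\big\|_2 ,
\]
and $p^{\tilde Q_n}_t\to p^Q_t$ a.s.\ for $t=T$ and for every $t$ outside a countable set.
\end{lem}

\begin{proof}
Let $(f_r)$ be dense in the unit ball of $C_0(\A)$. The vectors $(2^{-r}\int f_r\,dQ_n)_r$ are bounded in $L^2(\Omega;\ell^2)$. By Mazur's lemma and extraction we find $\tilde Q_n$ such that all $\int f_r\,d\tilde Q_n$ converge a.s. Thus $\tilde Q_n$ converges vaguely, a.s., to a subprobability kernel $Q$. Since $\{N\le r\}$ is compact and open,
\[
E\,Q(N\le r)\ge1-r^{-1}\sup_nE^{Q_n}[N].
\]
So $Q$ has mass one and the convergence is weak. The two inequalities, and $E^Q[N]<\infty$, follow from dominated convergence for $\Pi$ and from Fatou's lemma for $N$ and the total cost, which are nonnegative and continuous on $\A$.

For $t$ outside a countable set, $\PP^Q$-a.s.\ no switch occurs at $t$. For such $t$, and for $t=T$, the map $\alpha\mapsto\alpha|_t$ is continuous at $Q$-almost every plan. Hence its law under $Q$ is the a.s.\ limit of its laws under $\tilde Q_n$. This gives its $\F_t$-measurability and the convergence of the mixes. Measurability at the other dates follows from the right continuity of $\mathbf F$.
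\end{proof}

For the rest of this section, fix a target $p$ with $\Var p\in L^2$. Let $t_k=kT/K$ for $0\le k\le K=2^n$. We write $p_k$ for $p_{t_k}$, $p_{-1}$ for $p_{0-}$, and $\Delta p_k=p_k-p_{k-1}$. Let $\D_n$ be the set of strategies, admissible or not, which switch only at the dates $t_k$. Put
\[
V_n=\sup\{J_0(Q):\ Q\in\D_n,\ p^Q_k=p_k\text{ for all }k\}.
\]

We shall use the following operation, called a \emph{blind move}. Suppose that just before $t_k$ a group of plants has masses $r=(r^i)$ in the various modes, conditionally on $\G_T$. Let $r'\ge0$ have the same total mass, with $r$ and $r'$ both $\G_{t_k}$-measurable. Choose a $\G_{t_k}$-measurable transport plan from $(r'-r)^-\le r$ to $(r'-r)^+$, and let each plant of the group draw its destination accordingly by an independent lottery. The new masses are $r'$, and the conditional cost is at most $\Gamma|r'-r|$. If the costs are public, we use an optimal transport plan and cheapest chains of switches. The conditional cost is then $W_k(r'-r)$, where
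\[
W_k(z)=\min\Big\{\sum_{i\ne j}c_{ij}(t_k)a_{ij}:\ a_{ij}\ge0,\ \sum_i(a_{ij}-a_{ji})=z^j\text{ for all }j\Big\}.
\]
The function $W_k$ is sublinear and $W_k(z)\le\Gamma|z|$.

\begin{lem}\label{grid}
The sequence $(V_n)$ is bounded, and $V_n$ is attained at a strategy $Q_n$ with
\[
\big\|E^{Q_n}[N\mid\G_T]\big\|_2\le2\|Z\|_2,\qquad Z=(\Psi+\Gamma\Var p)/\gamma .
\]
\end{lem}

\begin{proof}
Blind moves from $p_{k-1}$ to $p_k$ meet the constraints. Hence $|V_n|\le E\sup_\alpha|\Pi|+\Gamma E\Var p$. As $c_{ij}\ge\gamma$, Lemma \ref{compact} applies to a maximizing sequence. Plans on the grid form a closed discrete subset of $\A$, so the limit $Q_n$ belongs to $\D_n$, meets the constraints and is optimal.

Let $\nu_k$ be the mean number of switches of $Q_n$ at $t_k$, given $\G_T$. It is $\G_{t_k}$-measurable by [H1]. On an event $H\in\G_{t_k}$, replace $Q_n$ by blind moves from $t_k$ on. The constraints still hold, so optimality gives $E[\one_H\sum_{l\ge k}\nu_l]\le E[\one_HZ]$. The Garsia--Neveu inequality \cite[Chapter VI]{DM} states that a nonnegative adapted sequence with this property satisfies $\|\sum_k\nu_k\|_2\le2\|Z\|_2$.
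\end{proof}

The next estimate bounds what can be gained by missing the target. The martingale $L$ does not depend on $n$.

\begin{prop}\label{repair}
Assume [H4] or [H5]. For $Q\in\D_n$ let $z_k(Q)=\Delta p_k-\Delta p^Q_k$. Then
\begin{equation}\label{rep}
J_0(Q)\le V_n+E\sum_kL_{t_k}|z_k(Q)| .
\end{equation}
\end{prop}

\begin{proof}
Write $p'=p^Q$ and $z_k=z_k(Q)$. Since $p'_{-1}=p_{-1}$, we have $\max_k|p_k-p'_k|\le\sum_k|z_k|$. We modify $Q$ so that it meets the constraints, and we estimate the loss.

\medskip\noindent\emph{Case of [H4].} Let
\[
\varepsilon_k=\max_{0\le l\le k}\ \max_i\big(1-p^i_l/p'^{\,i}_l\big)^+,
\]
where a term with $p'^{\,i}_l=0$ is zero. This sequence is $\mathbf G$-adapted, nondecreasing and $[0,1]$-valued. A nonzero term has $p'^{\,i}_l>p^i_l\ge\delta$. Therefore
\begin{equation}\label{eps}
p_k-(1-\varepsilon_k)p'_k\ge0,\qquad \varepsilon_K\le\delta^{-1}\sum_k|z_k| .
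\end{equation}

Give the plant an independent variable $U$, uniform on $(0,1]$. At $t_k$ it follows $Q$ if $U>\varepsilon_k$. The group $\{U\le\varepsilon_k\}$, which grows with $k$, makes a blind move to the masses $p_k-(1-\varepsilon_k)p'_k$. The mix after $t_k$ is then $p_k$. By induction, the masses of the group just before $t_k$ are $p_{k-1}-(1-\varepsilon_k)p'_{k-1}$. Its displacement is thus
\[
y_k=\Delta p_k-(1-\varepsilon_k)\Delta p'_k=(1-\varepsilon_k)z_k+\varepsilon_k\Delta p_k=z_k+\varepsilon_k\Delta p'_k .
\]
Given $\G_T$, the additional switching cost at $t_k$ is at most $\Gamma|y_k|\le\Gamma|z_k|+\Gamma\varepsilon_K|\Delta p_k|$.

Suppose that the costs are public. The conditional cost of $Q$ at $t_k$ is at least $W_k(\Delta p'_k)$, and the fraction $\varepsilon_k$ of that cost is no longer paid. The additional cost is then at most
\[
W_k(z_k+\varepsilon_k\Delta p'_k)-\varepsilon_kW_k(\Delta p'_k)\le\Gamma|z_k| .
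\]

The operating profit changes only on $\{U\le\varepsilon_K\}$, and by at most $\Psi$. Whether or not the costs are public, (\ref{eps}) shows that the total loss is at most
\[
E\Big[\Gamma\sum_k|z_k|+\Xi\varepsilon_K\Big]\le E\Big[(\Gamma+\Xi/\delta)\sum_k|z_k|\Big]=E\sum_kL_{t_k}|z_k| .
\]

\medskip\noindent\emph{Case of [H5].} Let $q'_k=Q(u_{t_k}=2)$, $q'_{-1}=\one_{[\iota=2]}$ and $d_k=p^2_k-E[q'_k\mid\G_T]$. Then $|z_k|=|\Delta d_k|$. Put $C_k(x)=c_{12}(t_k)x^++c_{21}(t_k)x^-$. The strategy $Q$ pays at least $E\sum_kC_k(\Delta q'_k)$. Conversely, let $(q_k)$ be an $\mathbf F$-adapted $[0,1]$-valued sequence with $q_{-1}=q'_{-1}$. Switching up with probability $(\Delta q_k)^+/(1-q_{k-1})$ and down with probability $(\Delta q_k)^-/q_{k-1}$ gives a strategy which is in mode $2$ with probability $q_k$ and pays $E\sum_kC_k(\Delta q_k)$.

We construct such a sequence by induction, so that
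\begin{equation}\label{ind}
E[q_k\mid\G_T]=p^2_k,\qquad E[\,|q_k-q'_k|\mid\G_T]=|d_k| .
\end{equation}
We work on $\{d_{k-1}\ge0\}$. On the complement the two modes are exchanged. By (\ref{ind}), $e=q_{k-1}-q'_{k-1}\ge0$. Let
\[
y=\min(1,q'_k+e),\qquad w=q'_k+e-y,\qquad \bar w=E[w\mid\G_T].
\]
Since $q_{k-1}\le1$, we have $0\le w\le(\Delta q'_k)^+$. Also $y-q_{k-1}=\Delta q'_k-w$. Hence
\begin{equation}\label{save}
C_k(y-q_{k-1})=C_k(\Delta q'_k)-c_{12}(t_k)w .
\end{equation}
Join the four variables $0\le q'_k\le y\le1$ by a polygonal line with parameter in $[0,3]$. Along it the conditional mean given $\G_T$ is continuous and nondecreasing from $0$ to $1$. Let $q_k$ be the first point at which this mean is $p^2_k$. Its parameter is $\G_{t_k}$-measurable by [H1]. So, given $\G_T$, each of $q_k-q'_k$ and $q_k-y$ has a single sign. This proves (\ref{ind}), and it gives
\[
E[C_k(q_k-y)\mid\G_T]=C_k(\Delta d_k+\bar w)\le\Gamma|\Delta d_k|+c_{12}(t_k)\bar w .
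\]
Adding (\ref{save}) and using subadditivity, we obtain $E\,C_k(\Delta q_k)\le E\,C_k(\Delta q'_k)+\Gamma E|z_k|$. By (\ref{ind}), the loss of operating profit is at most $MT\max_kE|d_k|\le MT\,E\sum_k|z_k|$. This proves (\ref{rep}).
\end{proof}

\begin{prop}\label{mult}
Assume [H4] or [H5]. There are $\G_{t_k}$-measurable vectors $\lambda^n_k$, with $\lambda^{n,1}_k=0$ and $|\lambda^{n,i}_k-\lambda^{n,j}_k|\le L_{t_k}$, such that for every $Q\in\D_n$,
\begin{equation}\label{dual}
J_0(Q)+E\sum_k\lambda^n_k\cdot\Delta p^Q_k\le V_n+E\sum_k\lambda^n_k\cdot\Delta p_k .
\end{equation}
\end{prop}

\begin{proof}
Consider the space of $\mathbf G$-adapted sequences $z=(z_k)$ with $\sum_iz^i_k=0$ and $\|z\|=E\sum_kL_{t_k}|z_k|<\infty$. By Proposition \ref{repair}, the convex set $\{(z(Q),a):Q\in\D_n,\ a\le J_0(Q)-V_n\}$ does not meet the open convex cone $\{(z,a):a>L(z)\}$, where $L(z)=\|z\|$. By the Hahn--Banach theorem, some continuous linear form is positive on the cone and nonpositive on the set. As $(0,1)$ lies in the cone, we may write this form as $a-\ell(z)$. Then $\ell(z)\le\|z\|$ and $J_0(Q)-V_n\le\ell(z(Q))$.

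The space is a finite sum of weighted $L^1$ spaces. Hence $\ell(z)=E\sum_k\lambda^n_k\cdot z_k$ with adapted $\lambda^n_k$, which we normalize by $\lambda^{n,1}_k=0$. This is (\ref{dual}). Testing with $z_k=\one_H(e_i-e_j)$, $H\in\G_{t_k}$, gives the bound.
\end{proof}

\section{Existence of a subsidy implementing a given target}

\subsection{The main result}

\begin{thm}\label{main}
Assume [H1]--[H3]. Let $p$ be a target with $\Var p\in L^2$, and assume [H4] or [H5]. Then there is a subsidy $\lambda$ which implements $p$ and satisfies
\begin{equation}\label{bound}
|\lambda^i_t-\lambda^j_t|\le L_t,\qquad 0\le t\le T,\quad i,j\in\I .
\end{equation}
Its best responses with mix $p$ are efficient for $p$.

In particular, a target whose shares are bounded below by a positive constant can be implemented if and only if $\Var p\in L^2$. Under [H5] this equivalence holds for all targets.
\end{thm}

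\begin{proof}
Necessity and efficiency follow from Theorem \ref{verif}. We prove existence in four steps.

\medskip\noindent\emph{Step 1. The strategy.} Pass to a subsequence along which $V_n$ converges to some $V$. Lemmas \ref{compact} and \ref{grid} give $Q^*\in\D$ with $J_0(Q^*)\ge V$. The mix of $Q_n$ at $t$ is the value of $p$ at the last grid date $\le t$. It tends a.s.\ to $p_t$ for $t=T$ and for all $t$ outside a countable set. By Lemma \ref{compact} and right continuity, $Q^*$ has mix $p$.

\medskip\noindent\emph{Step 2. Approximate subsidies.} For $t\in(t_{k-1},t_k]$, let $\lambda^n(t)$ be the value at $t$ of the c\`adl\`ag martingale $E[\lambda^n_k\mid\G_t]$, and let $\lambda^n(0)=\lambda^n_0$. Since $L$ is a martingale, this process satisfies (\ref{bound}). It is a subsidy by Doob's inequality.

Let $Q\in\D$. Its mix is $\mathbf G$-adapted with square integrable variation. So (\ref{budget}) and the optional projection theorem give
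\[
E^Q[R^{\lambda^n}]=E\sum_k\lambda^n_k\cdot\Delta p^Q_k .
\]
Let $Q^{(n)}\in\D_n$ be obtained by rounding each switching date of $Q$ up to the grid. This does not change the modes at the grid dates. Applying (\ref{dual}) to $Q^{(n)}$, we get
\[
J_0(Q^{(n)})+E^Q[R^{\lambda^n}]\le V_n+E^{Q^*}[R^{\lambda^n}].
\]
By [H2], [H3] and dominated convergence, $J_0(Q^{(n)})\to J_0(Q)$. Therefore
\begin{equation}\label{approx}
\limsup_n\big(J_{\lambda^n}(Q)-J_{\lambda^n}(Q^*)\big)\le0\qquad\text{for every }Q\in\D .
\end{equation}

\medskip\noindent\emph{Step 3. The limit at the dates used by $Q^*$.} Let $\mathbb D$ be the union of all the grids, and choose weights $a_r>0$, $r\in\mathbb D$, with a finite sum. On the $\mathbf G$-progressive $\sigma$-field define the finite measure
\[
\mu(A)=E^{Q^*}\sum_{l\le N}\one_A(\tau_l,\omega)+\sum_{r\in\mathbb D}a_rE\,\one_A(r,\omega).
\]
The processes $\lambda^n/L$ are uniformly bounded. By Mazur's lemma in $L^2(\mu)$, some convex combinations $\tilde\lambda^n$ of $\lambda^n,\lambda^{n+1},\dots$ converge $\mu$-a.e. They still satisfy (\ref{bound}) and (\ref{approx}), because $J_\lambda$ is affine in $\lambda$.

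Let $C$ be the progressive set on which they converge, and let $\lambda$ be the limit on $C$. After setting the processes to zero on a $\PP$-null set, we have $\mathbb D\times\Omega\subset C$. Almost surely, all switches of $Q^*$ take place in $C$. Since $|R^{\tilde\lambda^n}|\le N\sup_tL_t$, dominated convergence gives
\begin{equation}\label{onC}
J_\lambda(Q)\le J_\lambda(Q^*)\qquad\text{for every $Q\in\D$ which switches only in $C$.}
\end{equation}

\medskip\noindent\emph{Step 4. The remaining dates.} At these dates we offer only grants which a manager could almost obtain by waiting a little. Let $(t,\omega)\notin C$, so that $t<T$. Let $\Lambda(t,\omega)$ be the set of cluster points of $\lambda_r(\omega)$ as $r\downarrow t$ with $r\in\mathbb D$. It is nonempty and compact. Its distance to a point $y$ is $\liminf_{r\downarrow t,\,r\in\mathbb D}\|\lambda_r-y\|_\infty$, which is progressive because $\mathbf G$ is right continuous \cite[Chapter IV]{DM}. By the Kuratowski--Ryll-Nardzewski theorem, $\Lambda$ has a progressive selection. We take it as the value of $\lambda$ outside $C$. As $L$ is right continuous, (\ref{bound}) holds at all dates.

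Fix $Q\in\D$ and $\eta>0$. Put $\rho_n(t)=t$ if $(t,\omega)\in C$. Otherwise let $\rho_n(t)$ be the first date $r>t$ of the $n$-th grid with $\|\lambda_r-\lambda_t\|_\infty\le\eta$, or $T$ if there is none. By the choice of $\lambda_t$, we have $\rho_n(t)\to t$, and $\|\lambda_{\rho_n(t)}-\lambda_t\|_\infty\le\eta$ for large $n$.

Replace the switching dates of $Q$ by
\[
\tau^n_l=\max_{j\le l}\rho_n(\tau_j),
\]
and keep the modes. The new plan up to time $t$ depends only on $\alpha|_t$ and on $\lambda$ up to time $t$. So we obtain an admissible strategy $\hat Q_n$, and it switches only in $C$.

Fix $\omega$ and a plan. Equal dates have equal images under $\rho_n$, and distinct dates keep their order for large $n$. Thus $\tau^n_l=\rho_n(\tau_l)$ for all $l$ when $n$ is large. By [H2], [H3] and dominated convergence,
\[
\limsup_n|J_\lambda(\hat Q_n)-J_\lambda(Q)|\le2\eta E^Q[N].
\]
Apply (\ref{onC}) to $\hat Q_n$, then let $n\to\infty$ and $\eta\to0$. We get $J_\lambda(Q)\le J_\lambda(Q^*)$. Hence $Q^*$ is a best response.
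\end{proof}

The method also applies to an irreversible decision. A randomized stopping time is a strategy which starts in mode $1$ and switches at most once, to mode $2$, at a date $\tau\in[0,T]\cup\{\infty\}$.

\begin{cor}\label{stop}
Assume [H1]. Let $\psi$ be $\mathbf F$-progressive with $|\psi|\le M$. Let $\pi$ be $\mathbf G$-adapted, right continuous, nondecreasing and $[0,1]$-valued. There are a $\mathbf G$-progressive process $\lambda$ with $|\lambda|\le3MT$ and a randomized stopping time $\tau^*$ such that $\PP[\tau^*\le t\mid\G_T]=\pi_t$ for all $t\le T$, and $\tau^*$ maximizes
\[
E\Big[\int_0^{\tau\wedge T}\psi_t\,dt+\lambda_\tau\one_{[\tau\le T]}\Big]
\]
over all randomized stopping times.
\end{cor}

\begin{proof}
We may assume $M>0$. Keep only the plans just described, and take zero costs. Lemma \ref{compact}, and attainment in Lemma \ref{grid}, hold as before. The bounds on $N$ are trivial. The proof of Theorem \ref{main} only mixes strategies and delays switches. It therefore suffices to prove (\ref{rep}) in this class with $L=3MT$.

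With the notation used for [H5], choose $q_k$ on the polygonal line through $q_{k-1}\le q_{k-1}\vee q'_k\le1$ so that its conditional mean is $\pi_{t_k}$. The sequence $(q_k)$ is nondecreasing. On the first segment, $(q_k-q'_k)^+\le(q_{k-1}-q'_{k-1})^+$, because $q'$ is nondecreasing. On the second, $q_k\ge q'_k$. By induction, $E[(q_k-q'_k)^+\mid\G_T]\le\max_l|d_l|$. Thus $E|q_k-q'_k|\le3E\sum_l|z_l|$, and (\ref{rep}) follows.
\end{proof}

\subsection{Two examples}

In both examples $\mathbf G$ is trivial, so subsidies are bounded Borel functions of time.

\begin{exa}[A smooth target can force negative and irregular costs]
Let $m=2$, $\iota=1$, $c_{12}=c_{21}=c$, $\psi_1=0$ and $\psi_2=-1$. Let the share $p^2$ be a $C^\infty$ function with values in $[\frac12,\frac34]$. It equals $\frac12$ except for unimodal bumps on disjoint intervals which accumulate at $T/2$ from the left.

All strategies with this mix have the same expected operating profit and pay at least $c\Var p$. Draw a uniform level $U$ and use mode $2$ while $p^2_t>U$. This strategy pays exactly $c\Var p$, so it is efficient. Let $\lambda$ be any subsidy implementing $p$. By Theorem \ref{verif}, the plan of almost every level is optimal for $\lambda$.

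Put $y(t)=\lambda^2_t-\lambda^1_t-(T-t)$. The payoff of a plan is the sum of $y-c$ over its entries into mode $2$ and of $-y-c$ over its exits. Levels above $\frac34$ never switch. So the optimal payoff is $0$, and $y\le c$ everywhere. Levels below $\frac12$ enter at time $0$ and stay. So an exit cannot be profitable, and $y\ge-c$ everywhere. Every term of an optimal plan must therefore vanish. In each bump, $y=c$ at some entry dates and $y=-c$ at some exit dates. Hence $g_{12}$ has no left limit at $T/2$, and $g_{12}(t)=-(T-t)<0$ at those entry dates.
\end{exa}

\begin{exa}[Vanishing shares with five modes]
Let $T=1$ and $m=5$. A switch to or from mode $5$ costs $1$, and every other switch costs $2$. Half of the plants start in mode $1$ and earn at rate $1$ while in mode $4$. The others start in mode $3$ and earn at rate $1$ while in mode $2$. All other rates are zero.

Take dates $s_k$ increasing strictly to $\frac12$, and masses $a_k>0$ whose sums over odd $k$ and over even $k$ both equal $\frac12$. At $s_k$ the target moves the mass $a_k$ from $1$ to $2$ if $k$ is odd, and from $3$ to $4$ if $k$ is even. Thus $p^5=0$ and $\Var p=1$. We show that no subsidy implements $p$.

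First, the strategy which makes only these direct moves, and has $J_0=-2$, is efficient. Under any strategy with mix $p$, the path $u$ a.s.\ avoids mode $5$, so each of its jumps costs at least $2$. Let $x$ be the mean number of jumps into $1$ or $3$, plus the mean number of jumps out of $2$ or $4$. The mean total number of jumps is $1+x$. Outside the odd dates $s_k$, exits from $1$ are balanced by entries into $1$. At the odd dates, entries into $4$ are balanced by exits from $4$. The same holds for the modes $3$ and $2$ and the even dates. So the mean number of jumps $1\to4$ or $3\to2$ is at most $x$. A plant earns at most $1$, and it earns nothing unless it makes a jump other than $1\to2$ and $3\to4$. Hence $J_0\le2x-2(1+x)=-2$.

If $\lambda$ implemented $p$, each direct move would thus be optimal. Let $y_k$ be the value at $s_k$ of $\lambda^2-\lambda^5$ for odd $k$, and of $\lambda^4-\lambda^5$ for even $k$. A plant due to move at $s_k$ could instead enter mode $5$ and leave it at $s_{k+1}$ for its profitable mode. Its physical cost would be the same, and it would earn at least $\frac12$. Hence $y_k\ge y_{k+1}+\frac12$ for all $k$, which contradicts the boundedness of $\lambda$.
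\end{exa}

We leave open whether the conclusion obtained under [H5] extends to three or four modes.

\section{Uniqueness of the response and of the payments}

Implementation only requires that one best response has the right mix. We now give conditions under which the regulator need not care how managers break ties. Say that the plants have a \emph{private type} $\theta$ if the following hold: $\Omega=\Theta\times\Omega'$ carries a product measure; $\mathbf F$ is generated by $\theta\in\Theta$, known at time $0$, and a filtration on $\Omega'$; and $\mathbf G$, $\iota$ and the costs depend only on $\omega'\in\Omega'$. The next proof uses the exchange arguments of monotone comparative statics \cite{To}.

\begin{thm}\label{resp}
Assume [H1]--[H3] and that the plants have a private type. Let $\lambda$ be any subsidy.
\begin{itemize}
\item[(i)] Suppose that $\theta=(\theta_k)_{k\ge1}$ has independent atomless coordinates, $E\sum_k|\theta_k|<\infty$, and
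\[
\Pi(\theta,\omega',\alpha)=\Pi^0(\omega',\alpha)+\sum_k\theta_k\int_0^T\varphi^k_{u_t}(t)\,dt .
\]
Here the $\varphi^k$ are $\R^m$-valued, $\mathbf G$-progressive and bounded by $1$, and their span is dense in the $\mathbf G$-progressive elements of $L^2(dt\otimes\PP;\R^m)$. Then all best responses to $\lambda$ have the same mix on $[0,T)$.
\item[(ii)] Suppose that $m=2$, that $\theta$ is real and atomless, and that the profit is additive. Suppose also that $\psi^\theta=\psi_2-\psi_1$ satisfies $\psi^\theta<\psi^{\theta'}$ a.e.\ on $[0,T]\times\Omega'$ whenever $\theta<\theta'$. Then all best responses to $\lambda$ have the same mode process on $[0,T)$, and this process is not randomized.
\end{itemize}
\end{thm}

\begin{proof}
Let $Q$ and $\tilde Q$ be best responses.

(i) Fix $k$, and obtain $\theta'$ from $\theta$ by resampling the $k$-th coordinate. Let $j(\theta,Q_{\theta'})$ be the mean payoff, over $\omega'$ and the plan, of a plant of type $\theta$ which uses $Q(\theta',\cdot)$. Almost surely,
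\[
j(\theta,\tilde Q_{\theta'})\le j(\theta,Q_\theta),\qquad j(\theta',Q_\theta)\le j(\theta',\tilde Q_{\theta'}).
\]
Otherwise a plant could draw the other type by lottery and imitate it whenever this is better. That would be an admissible strategy improving on a best response.

Let $a(\theta)$ and $\tilde a(\theta)$ be the means of $\int_0^T\varphi^k_{u_t}(t)dt$ under $Q_\theta$ and $\tilde Q_\theta$. Adding the two inequalities gives $a(\theta)\le\tilde a(\theta')$ a.s.\ on $\{\theta_k<\theta'_k\}$. Suppose that $\{a>r>\tilde a\}$ has positive probability for some rational $r$. Since $\theta_k$ is atomless, with positive probability both $\theta$ and $\theta'$ lie in this set and $\theta_k<\theta'_k$. This is a contradiction. So $a\le\tilde a$ a.s., and equality holds by symmetry. Hence $E\int_0^T\varphi^k\cdot(p^Q-p^{\tilde Q})\,dt=0$ for all $k$. Density and right continuity finish the proof.

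(ii) Take independent types $\theta,\theta'$ and the same $\omega'$. Draw conditionally independent mode paths $u,u'$ from $Q(\theta,\omega')$ and $\tilde Q(\theta',\omega')$. Give the path $u\wedge u'$ to the lower type and $u\vee u'$ to the higher one. This defines two admissible strategies, since each plant can simulate the other by lottery.

At each date the new paths together have no more upward jumps, and no more downward jumps, than the old ones. Their sum is unchanged, so the total payment is unchanged. The total operating profit increases by the integral of $|\psi^\theta-\psi^{\theta'}|$ over the dates at which the lower type was in mode $2$ and the higher type in mode $1$. By optimality this integral vanishes a.s.

Let $q=Q(u_t=2)$ and $\tilde q=\tilde Q(u_t=2)$. For a.e.\ $(t,\omega')$ and a.e.\ pair $\theta<\theta'$ we have obtained
\[
q(\theta)(1-\tilde q(\theta'))=0,\qquad \tilde q(\theta)(1-q(\theta'))=0 .
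\]
As $\theta$ is atomless, the sets $\{q>0,\ \tilde q<1\}$ and $\{\tilde q>0,\ q<1\}$ are null. Thus $q=\tilde q\in\{0,1\}$ almost everywhere, and right continuity concludes.
\end{proof}

\begin{rem}
In (i) the $\theta_k$ may be arbitrarily small. When $\mathbf G$ is trivial, the $\varphi^k$ may be a trigonometric basis. Part (ii) covers a scalar diffusion $X$ with Lipschitz coefficients and an atomless initial value $\theta$, if the costs are deterministic and $\psi_2(t,x)-\psi_1(t,x)$ is strictly increasing in $x$. Indeed, solutions with different initial values remain strictly ordered. If this difference is also bounded, Theorems \ref{main} and \ref{resp} show that every deterministic target of finite variation is followed on $[0,T)$ by the only optimal mode process, with no lottery.
\end{rem}

We turn to the payments. The last result is a pathwise form of the revenue equivalence principle of dynamic mechanism design \cite{PST,BS}. Its proof uses a change of measure, so it needs no regularity of the subsidy or of the switching regions.

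\begin{thm}\label{pay}
Let $\mathbf G$ be trivial, and let the costs be deterministic and satisfy [H3]. Let $\mathbf F$ be generated by a $d$-dimensional Brownian motion $B$ and independent initial data $\chi=(\iota,X_0)$, with $X_0\in L^2$. Suppose that
\[
dX_t=b(t,X_t)dt+\sigma(t,X_t)dB_t,\qquad \Pi(\alpha)=\int_0^T\psi_{u_t}(t,X_t)\,dt,
\]
where $b,\sigma,\psi_i$ are continuous and have bounded continuous derivatives in $x$. If $\lambda$ and $\lambda'$ implement the same target $p$, and $Q$ is efficient for $p$, then $R^{\lambda'}-R^\lambda$ is $\PP^Q$-a.s.\ a function of $\chi$.
\end{thm}

\begin{proof}
By Theorem \ref{verif}, $Q$ is a best response to both subsidies. Work under $\PP^Q$, with the usual augmentation $(\bar\F_t)$ of $\F_t\vee\sigma(\alpha|_t)$. The law of $\alpha|_t$ under $Q$ is $\F_t$-measurable, so $B$ is a Brownian motion in this filtration.

Take a bounded variable $H$ with $E^Q[H\mid\chi]=0$. Let $Y_t=E^Q[H\mid\bar\F_t]$ and write $d\langle Y,B\rangle_t=\zeta_t\,dt$. Stop $Y$ when $\int_0^t|\zeta_s|^2ds$ reaches a level $r$, and keep the same notation. For small $|\varepsilon|$, the measure $\PP^\varepsilon=(1+\varepsilon Y_T)\PP^Q$ is a probability under which $\chi$ has its original law. By Girsanov's theorem,
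\[
B^\varepsilon_t=B_t-\int_0^t\frac{\varepsilon\zeta_s}{1+\varepsilon Y_{s-}}\,ds
\]
is an $(\bar\F_t)$-Brownian motion under $\PP^\varepsilon$.

The increments of $B^\varepsilon$ after $t$ are independent of $\bar\F_t$. Hence the conditional law of $\alpha$ given $(\chi,B^\varepsilon)$ under $\PP^\varepsilon$, evaluated at $(\chi,B)$, is a strategy $Q^\varepsilon$. It is admissible because the density is bounded, and $Q^0=Q$. If $X^\varepsilon$ is the solution driven by $B^\varepsilon$, then
\[
J_\lambda(Q^\varepsilon)=E^Q\Big[(1+\varepsilon Y_T)\Big(\int_0^T\psi_{u_t}(t,X^\varepsilon_t)\,dt-\sum_{l\le N}c_{\xi_{l-1}\xi_l}(\tau_l)+R^\lambda\Big)\Big].
\]
Since $\int_0^T|\zeta_s|^2ds\le r$, the usual Gronwall estimates show that $\sup_t|X^\varepsilon_t-X_t|/|\varepsilon|$ is bounded in $L^2$. They also show that $(X^\varepsilon-X)/\varepsilon$ converges, uniformly in probability, to the solution of the linearized equation. So $\varepsilon\mapsto J_\lambda(Q^\varepsilon)$ is differentiable at $0$. It has a maximum there, so its derivative vanishes. The same holds for $\lambda'$.

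Subtracting the two derivatives gives $E^Q[Y_T(R^{\lambda'}-R^\lambda)]=0$. As $r\to\infty$, $Y_T$ tends boundedly to $H$. Thus the integrable variable $R^{\lambda'}-R^\lambda$ is orthogonal to every bounded $H$ with $E^Q[H\mid\chi]=0$. It therefore equals its conditional expectation given $\chi$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ADT} R. A\"id, R. Dumitrescu and P. Tankov, The entry and exit game in the electricity markets: a mean-field game approach, J. Dyn. Games, 8 (2021), pp. 331--358.

\bibitem{ABBC} C. Alasseur, M. Basei, C. Bertucci and A. Cecchin, A mean field model for the development of renewable capacities, arXiv:2210.15023.

\bibitem{An} S. V. Anulova, On Markov stopping times with a given distribution for a Wiener process, Theory Probab. Appl., 25 (1980), pp. 362--366.

\bibitem{AV} Y. Averboukh and A. Volkov, Planning problem for continuous-time finite state mean field game with compact action space, arXiv:2204.08736.

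\bibitem{BC} J. R. Baxter and R. V. Chacon, Compactness of stopping times, Z. Wahrsch. Verw. Gebiete, 40 (1977), pp. 169--181.

\bibitem{BM} E. Bayraktar and C. W. Miller, Distribution-constrained optimal stopping, Math. Finance, 29 (2019), pp. 368--406.

\bibitem{BEES} M. Beiglb\"ock, M. Eder, C. Elgert and U. Schmock, Geometry of distribution-constrained optimal stopping problems, Probab. Theory Related Fields, 172 (2018), pp. 71--101.

\bibitem{BS} D. Bergemann and P. Strack, Dynamic revenue maximization: a continuous time approach, J. Econom. Theory, 159 (2015), pp. 819--853.

\bibitem{Br} Y. Brenier, The dual least action problem for an ideal, incompressible fluid, Arch. Rational Mech. Anal., 122 (1993), pp. 323--351.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, Probabilit\'es et Potentiel, Chapters I--IV and V--VIII, Hermann, Paris, 1975 and 1980.

\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, SIAM J. Control Optim., 48 (2009), pp. 2751--2770.

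\bibitem{EJ} E. Ekstr\"om and S. Janson, The inverse first-passage problem and optimal stopping, Ann. Appl. Probab., 26 (2016), pp. 3154--3177.

\bibitem{EF} B. El Asri and I. Fakhouri, Viscosity solutions for a system of PDEs and optimal switching, arXiv:1204.1683.

\bibitem{EH} B. El Asri and S. Hamad\`ene, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, Appl. Math. Optim., 60 (2009), pp. 213--235.

\bibitem{FT} M. Fujii and A. Takahashi, A mean field game approach to equilibrium pricing with market clearing condition, SIAM J. Control Optim., 60 (2022), pp. 259--279.

\bibitem{GS} D. A. Gomes and J. Sa\'ude, A mean-field game approach to price formation, Dyn. Games Appl., 11 (2021), pp. 29--53.

\bibitem{HJO} S. Hamad\`ene, H. Jasso-Fuentes and Y. A. Osorio-Agudelo, On a switching control problem with c\`adl\`ag costs, arXiv:1907.03401.

\bibitem{HM} S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, Appl. Math. Optim., 67 (2013), pp. 163--196.

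\bibitem{KS1} T. Kruse and P. Strack, Optimal stopping with private information, J. Econom. Theory, 159 (2015), pp. 702--727.

\bibitem{KS2} T. Kruse and P. Strack, An inverse optimal stopping problem for diffusion processes, Math. Oper. Res., 44 (2019), pp. 423--439.

\bibitem{LNO} N. L. P. Lundstr\"om, K. Nystr\"om and M. Olofsson, Systems of variational inequalities for non-local operators related to optimal switching problems: existence and uniqueness, arXiv:1306.4520.

\bibitem{Ma} R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, Math. Oper. Res., 41 (2016), pp. 1432--1447.

\bibitem{PST} A. Pavan, I. Segal and J. Toikka, Dynamic mechanism design: a Myersonian approach, Econometrica, 82 (2014), pp. 601--653.

\bibitem{RTTY} Z. Ren, X. Tan, N. Touzi and J. Yang, Entropic optimal planning for path-dependent mean field games, arXiv:2203.07019.

\bibitem{To} D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res., 26 (1978), pp. 305--321.

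\bibitem{St} Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers, preprint, arXiv:2612.29709.

\end{thebibliography}
\end{document}
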